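# Accelerated Consensus in Markov-Varying Networks with Long-Lived Links

Claude

*Autonomous unpublished manuscript*

**Abstract.** Known guarantees for accelerated consensus over Markov-varying networks get worse as the mixing time grows, although a slowly changing network ought to be an easy one. We study a local parameter instead: the probability $q$ that an existing link disappears in one round. If every graph has condition number at most $\chi$, we prove that the worst-case complexity of consensus is
$$\Theta\big((\sqrt{\chi}+\sqrt q\,\chi)\log(1/\epsilon)\big)$$
rounds. The upper bound allows arbitrarily correlated failures and arbitrary new links. It does not depend on the mixing time or on the number of agents. The lower bound holds for all methods, on stationary networks of bounded degree. We also analyze plain Nesterov momentum on a cycle of $d$ agents with random single-edge updates. There it reaches a fixed accuracy in the optimal $\Theta(\sqrt d)$ rounds, while gossip needs $\Omega(d^{2/3})$.

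## 1 Introduction

In the consensus problem, agents compute the average of their numbers by exchanging messages with neighbors. On a fixed graph with Laplacian condition number $\chi$, gossip takes about $\chi$ rounds and momentum reduces this to $\sqrt\chi$. When the graph changes, the gain may disappear. It is therefore useful to know which property of the changes decides the matter.

Solodkin, Chezhegov, Nazikov, Beznosikov and Gasnikov [14] treat a Markov-varying network as a noisy oracle for its mean Laplacian. In their experiments one random edge is inserted or deleted per round, and momentum beats gossip. Their theorem does not explain this: that chain has mixing time $\Omega(d^2)$ on $d$ agents, and their bound is at least of that order. What stands out in their network is that each individual link is unlikely to fail soon. This leads to our question. *How long must links live for consensus to be accelerated, if nothing else is known about how the network changes?*

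**Related work.** The dependence $\sqrt\chi$ is optimal for decentralized optimization on fixed graphs [13]. Under adversarial changes it becomes $\chi$ [7], even if only two edges change per round [10].

For Markovian changes, let $\tau$ be the mixing time. Let $\bar\mu$ and $\bar\chi$ be the spectral gap and condition number of the mean Laplacian, and let $\delta$ bound the deviation from it. Building on [2], the works [10] and [14] give the bounds $\tilde{\mathcal O}(\tau(\sqrt{\bar\chi}+\delta^2/\bar\mu^2))$ and $\tilde{\mathcal O}(\sqrt{\bar\chi}+\tau\delta^2/\bar\mu^2)$. These require only the mean graph to be connected, whereas we require this of every graph. Independent activations of the edges of a fixed graph are treated in [5].

Acceleration is also known when the whole network changes rarely [12], or when all graphs share a well-conditioned spanning subgraph [11]. The closest result is the recent restarted Chebyshev method of Dvinskikh et al. [4]. It takes $\tilde{\mathcal O}(\sqrt\chi+\chi/T)$ rounds if the entire network stays fixed for $T$ rounds between detected changes. It takes $\tilde{\mathcal O}(\sqrt\chi+\min\{\varrho\chi^2,\chi\})$ rounds if consecutive normalized Laplacians differ by at most $\varrho$ in norm.

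Now consider a large bounded-degree network in which links fail at rate $1/\chi$ and are replaced elsewhere. It changes in almost every round by a matrix of constant norm, has no permanent subgraph, and has $\tau\gtrsim\chi$. None of the bounds above improves on $\chi$ for it. Ours is $\sqrt\chi$.

**Our contributions.** We give a method that takes $\mathcal O((\sqrt\chi+\sqrt q\,\chi)\log(1/\epsilon))$ rounds and sends one number per neighbor per round (Theorem 1). We prove a lower bound that matches it up to a constant factor (Theorem 2). So full acceleration is guaranteed exactly when $q\lesssim1/\chi$: links must live for about the *square* of the accelerated running time. Finally, when one link changes at a time, we show that ordinary Nesterov momentum obeys the same upper bound and profits from random insertions (Theorem 3). This gives a provable advantage over gossip on both test networks of [14].

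### 1.1 Technical Preliminaries

The agents are $1,\dots,d$. We orient each pair $e=\{i,j\}$ arbitrarily, and let $b_e\in\mathbb R^d$ have entries $1$ at $i$, $-1$ at $j$ and $0$ elsewhere. A graph with links $E$ and weights $w_e>0$ has Laplacian $W=\sum_{e\in E}w_eb_eb_e^\top$, with second smallest eigenvalue $\lambda_2(W)$. For a *flow* $u\in\mathbb R^E$ we put
$$Bu=\sum_e u_eb_e,\qquad \|u\|_w^2=\sum_e u_e^2/w_e .$$
If $\lambda_{\max}(W)\le L$, then
$$\|Bu\|^2\le L\|u\|_w^2\qquad\text{and}\qquad \sum_{e\ni i}w_e=W_{ii}\le L. \tag{1}$$
The symbols $\lesssim$ and $\gtrsim$ hide absolute constants.

**Lemma 1** (*Regularized electrical flow*). *Let $s>0$ and $x\in\mathbb R^d$. Put $y=(W+sI)^{-1}x$, $u^*_e=w_eb_e^\top y$ and $\mathcal E(u)=\|Bu\|^2+s\|u\|_w^2$. Then $\mathcal E(u^*)=x^\top W(W+sI)^{-1}x$, and every flow $u$ satisfies*
$$\|x-Bu\|^2+s\|u\|_w^2=\|x\|^2-\mathcal E(u^*)+\mathcal E(u-u^*). \tag{2}$$
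*In particular, the minimum of the left side is $s\,x^\top(W+sI)^{-1}x$.*

*Proof.* We have $Bu^*=Wy$ and $\langle u^*,u\rangle_w=\langle y,Bu\rangle$. So the bilinear form of $\mathcal E$ satisfies $\mathcal E(u^*,u)=\langle x,Bu\rangle$. Taking $u=u^*$ gives the first claim, and expanding the squares gives (2). $\square$

## 2 Problem and Assumptions

Let $(Z_k)_{k\ge0}$ be a Markov chain with any initial distribution. The state $Z_k$ determines the links $E_k$ and their weights, and hence a Laplacian $W_k$. We write $\mathbb P_k$ and $\mathbb E_k$ for conditioning on $Z_0,\dots,Z_k$.

Agent $i$ starts with a number $x_i^0$. In round $k$ it sees its own links and weights and exchanges messages over these links. Let $x^*$ be the vector whose entries all equal the average of $x^0$. A method reaches accuracy $\epsilon$ in $N$ rounds if, for every $x^0$, its output satisfies
$$\mathbb E\|x^N-x^*\|^2\le\epsilon\|x^0-x^*\|^2 .$$

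The first assumption is standard for time-varying networks.

**Assumption 1.** *For all $k$, $\lambda_2(W_k)\ge\mu>0$ and $\lambda_{\max}(W_k)\le L$. We put $\chi=L/\mu$.*

The second takes the place of the ergodicity and noise assumptions of [14].

**Assumption 2.** *For all $k$ and all $e\in E_k$, $\ \mathbb P_k(e\notin E_{k+1})\le q$.*

This constrains one link at a time. It places no restriction on correlations between failures, on changes of weights, or on new links. For $q=1$ it is vacuous.

## 3 Main results

Our method stores momentum on links. Each link records how much has been transferred across it, and both ends cancel the record if the link is missing. Such records are familiar from flow updating [6]. We update them by an accelerated projected gradient scheme (see [15]), and we restart after windows of fixed length, as in [4].

> **Algorithm 1** `Accelerated Flow Gossip`
>
> **Parameters:** window length $K$, momentums $\theta_k=\frac{2}{k+2}$, stepsizes $\gamma_k=\frac{k+1}{2L}$
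>
> 1. **for** $t=0,K,2K,\dots$ **do**
> 2. &emsp; Let $E,w,B$ be those of round $t$. Set $x_f^0=x^t$ and $\zeta^0=0\in\mathbb R^E$
> 3. &emsp; **for** $k=0,\dots,K-1$ **do**
> 4. &emsp;&emsp; $x_g^k=(1-\theta_k)x_f^k+\theta_k(x^t-B\zeta^k)$
> 5. &emsp;&emsp; For $e\in E$: $\ \zeta_e^{k+1}=\zeta_e^k+\gamma_kw_e\,b_e^\top x_g^k$ if $e\in E_{t+k}$, and $\zeta_e^{k+1}=0$ otherwise
> 6. &emsp;&emsp; $x_f^{k+1}=(1-\theta_k)x_f^k+\theta_k(x^t-B\zeta^{k+1})$
> 7. &emsp; $x^{t+K}=x_f^K$

Only line 5 needs communication, and it uses only links that are present. All iterates have the same average. We first show that, on every trajectory, a window competes with every flow on the links that survive it.

**Lemma 2.** *Consider Assumption 1 and the window starting at round $t$. Let $x=x^t-x^*$, and let $F$ be the set of links of $E_t$ that are missing in some round of the window. Then every flow $u\in\mathbb R^{E_t}$ vanishing on $F$ satisfies*
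$$\|x^{t+K}-x^*\|^2\le\|x-Bu\|^2+\frac{4L}{K^2}\|u\|_w^2 .$$

*Proof.* Let $h(\phi)=\frac12\|x-B\phi\|^2$. Define $\phi^0=0$ and
$$\psi^k=(1-\theta_k)\phi^k+\theta_k\zeta^k,\qquad \phi^{k+1}=(1-\theta_k)\phi^k+\theta_k\zeta^{k+1}.$$
Then $x_g^k=x^t-B\psi^k$ and $x_f^k=x^t-B\phi^k$. Since $B^\top x^*=0$, the linearization of $h$ at $\psi^k$ is $l(\phi)=h(\psi^k)-\langle x_g^k,B(\phi-\psi^k)\rangle$. By (1),
$$l(\phi)\le h(\phi)\le l(\phi)+\tfrac L2\|\phi-\psi^k\|_w^2 .$$

Line 5 says that $\zeta^{k+1}$ minimizes $l(\cdot)+\frac1{2\gamma_k}\|\cdot-\zeta^k\|_w^2$ over the flows vanishing outside $E_{t+k}$. This subspace contains $u$, so
$$l(\zeta^{k+1})+\frac{\|\zeta^{k+1}-\zeta^k\|_w^2}{2\gamma_k}=l(u)+\frac{\|u-\zeta^k\|_w^2-\|u-\zeta^{k+1}\|_w^2}{2\gamma_k}.$$
Using $\phi^{k+1}-\psi^k=\theta_k(\zeta^{k+1}-\zeta^k)$ and $\theta_kL\le1/\gamma_k$, we get
$$\begin{aligned}
h(\phi^{k+1})&\le(1-\theta_k)l(\phi^k)+\theta_k\Big[l(\zeta^{k+1})+\tfrac{\theta_kL}{2}\|\zeta^{k+1}-\zeta^k\|_w^2\Big]\\
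&\le(1-\theta_k)h(\phi^k)+\theta_kh(u)+\frac{2L\big(\|u-\zeta^k\|_w^2-\|u-\zeta^{k+1}\|_w^2\big)}{(k+1)(k+2)} .
\end{aligned}$$
Subtract $h(u)$, multiply by $(k+1)(k+2)$ and sum over $k$. This gives $K(K+1)\big(h(\phi^K)-h(u)\big)\le2L\|u\|_w^2$, which implies the claim. $\square$

The surviving links may form a disconnected graph, so we cannot rely on their spectral gap. The next lemma is the main step. It shows that they still carry a good flow for any vector fixed in advance. The idea is to fade the electrical flow out over $K$ hops on each side of a failure.

**Lemma 3.** *In the setting of Lemma 1, let $\lambda_{\max}(W)\le L$ and $s=4L/K^2$. Let $F\subseteq E$ be a random set with $\mathbb P(e\in F)\le p$ for each $e$. Then there is a random flow $v$ with $v=u^*$ on $F$ and*
$$\mathbb E\,\mathcal E(v)\le2pK\,\mathcal E(u^*).$$

*Proof.* Orient the links so that $u^*\ge0$. The potential $y$ strictly decreases along every link with $u^*_e>0$, so these links contain no directed cycle. By flow decomposition [1], $u^*=\sum_Pa_P\mathbf 1_P$ with $a_P>0$, where each $P$ is a simple directed path from an agent with $(Bu^*)_i>0$ to an agent with $(Bu^*)_i<0$. In particular, the paths with endpoint $i$ have total weight $|(Bu^*)_i|$.

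For a path $P$ with consecutive links $e_1,e_2,\dots$, define
$$c_P(e_m)=\max\big\{(1-|m-n|/K)_+\ :\ e_n\in F\big\},$$
with $\max\emptyset=0$ and $c_P=0$ off $P$. Put $v=\sum_Pa_Pc_P$. Then $v=u^*$ on $F$. We have
$$0\le c_P\le1,\qquad \mathbb E\,c_P(e_m)\le p\sum_{j\in\mathbb Z}(1-|j|/K)_+=pK. \tag{3}$$
Two consecutive values of $c_P$ are both zero unless one of at most $2K$ nearby links lies in $F$. Hence
$$|c_P(e_{m+1})-c_P(e_m)|\le1/K,\qquad \mathbb E|c_P(e_{m+1})-c_P(e_m)|\le2p. \tag{4}$$

We now use three times that $|X|\le M$ implies $\mathbb EX^2\le M\,\mathbb E|X|$. No independence is needed. First, (3) gives $\mathbb Ev_e^2\le pK(u_e^*)^2$.

Next write $(Bv)_i=\alpha_i+\omega_i$, where $\alpha_i$ comes from the paths with endpoint $i$ and $\omega_i$ from the paths passing through $i$. By (3), $\mathbb E\alpha_i^2\le pK(Bu^*)_i^2$. The paths through $i$ have total weight $T_i\le\frac12\sum_{e\ni i}u_e^*$, and (4) gives $\mathbb E\omega_i^2\le2pT_i^2/K$.

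By the Cauchy–Schwarz inequality and (1), $\sum_iT_i^2\le\frac L2\|u^*\|_w^2$. So $\mathbb E\|\omega\|^2\le\frac14pKs\|u^*\|_w^2$, and
$$\mathbb E\,\mathcal E(v)\le2\mathbb E\|\alpha\|^2+2\mathbb E\|\omega\|^2+s\,\mathbb E\|v\|_w^2\le2pK\|Bu^*\|^2+\tfrac32pKs\|u^*\|_w^2.\qquad\square$$

Together these lemmas give the convergence rate.

**Theorem 1.** *Consider Assumptions 1 and 2, and let $4qK(K-1)\le1$. Then for every multiple $N$ of $K$, Algorithm 1 satisfies*
$$\mathbb E\|x^N-x^*\|^2\le\Big(1-\frac{K^2}{2K^2+8\chi}\Big)^{N/K}\|x^0-x^*\|^2 .$$

*Proof.* Condition on $Z_0,\dots,Z_t$, where $t$ starts a window. This fixes $x=x^t-x^*$, $W=W_t$ and the flow $u^*$ for $s=4L/K^2$. A union bound over the first round in which a link is missing gives $\mathbb P_t(e\in F)\le p:=(K-1)q$. Note that $2pK\le\frac12$.

Take $v$ from Lemma 3 and apply Lemma 2 to $u=u^*-v$. This flow depends on the future, which is allowed because Lemma 2 holds on every trajectory. By (2),
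$$\mathbb E_t\|x^{t+K}-x^*\|^2\le\|x\|^2-\mathcal E(u^*)+\mathbb E_t\,\mathcal E(v)\le\|x\|^2-\tfrac12\mathcal E(u^*).$$
The entries of $x$ sum to zero, so $\mathcal E(u^*)\ge\frac{\mu}{\mu+s}\|x\|^2=\frac{K^2}{K^2+4\chi}\|x\|^2$. It remains to iterate over the windows. $\square$

**Corollary 1** (Window tuning for Theorem 1). *With $K=\lceil\min\{\sqrt\chi,\,1/(3\sqrt q)\}\rceil$, Algorithm 1 reaches accuracy $\epsilon\le\frac12$ in*
$$\mathcal O\Big(\big(\sqrt\chi+\sqrt q\,\chi\big)\log\frac1\epsilon\Big)\ \text{ rounds.}$$

*Proof.* We have $K(K-1)\le2(K-1)^2$, so $4qK(K-1)\le\frac89$. Since $K^2\le4\chi$, the factor in Theorem 1 is at most $\exp(-NK/(16\chi))$. Finally, $\chi/K\le\max\{\sqrt\chi,3\sqrt q\,\chi\}$. $\square$

We turn to the lower bound. As in [7, 10], the network obstructs information just ahead of its front. Under Assumption 2 it cannot cut a chosen link quickly. It can, however, cut a path of $\ell\approx1/\sqrt q$ links *somewhere* before a message has crossed it. Each attempt fails with constant probability, so we arrange the paths in a tree where a failed attempt is repeated one level higher.

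Take the complete $4$-ary tree of depth $n$, with $m=4^n$ ordered leaves. Replace each edge by a path of $\ell\ge4$ edges, called an *arc*. Leaves have height $0$ and the root has height $n\ell$. An arc of *level* $j$ spans the heights from $j\ell$ to $(j+1)\ell$ and has $4^j$ leaves below it.

**Lemma 4.** *For $n\ge6$ there is a finite, irreducible, aperiodic Markov chain whose states determine subgraphs of this tree, such that:*

*(a) in every state, each present edge disappears with probability at most $3/\ell^2$;*

*(b) in every state, each vertex is joined to some leaf by present edges;*

*(c) in the stationary chain, with probability at least $10^{-3}$, no signal that starts at the leaves and crosses at most one present edge per round reaches the root in the first $m\ell/1000$ rounds.*

*Proof.* A *barrier* is a set $C$ of edges meeting every root–leaf path exactly once. A leaf is *fresh* if its barrier edge lies in its arc of level $0$. The *gate* is the barrier edge of the first fresh leaf.

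In the *idle* state, all edges are present. The other states are pairs $(C,t)$ with $t\ge1$, in which the absent edges are those of $C$ other than the gate. At each step we toss a coin with success probability $3/\ell$.

- From the idle state, stay on failure. On success, draw $a$ uniformly from $\{1,\dots,\ell\}$ and move to $(C,1)$, where $C$ consists of the $a$-th edges of all arcs of level $0$.
- From $(C,t)$, put $j=1+\lceil t/\ell\rceil$. If $j=n$, become idle. Otherwise move to $(C,t+1)$ on failure. On success, draw a uniform edge $e$ of the level-$j$ arc above the gate, and form the barrier $C'$ by replacing all edges of $C$ below $e$ with $e$. Move to $(C',1)$, or become idle if no leaf is fresh.

We keep only the states reachable from the idle state. The chain always returns to that state and can stay there, so it is irreducible and aperiodic.

An edge is lost only if the coin succeeds and its position in its arc is drawn. This proves (a). A vertex below the barrier can descend to a leaf. A vertex above it can climb to the root and descend through the gate. This proves (b).

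For (c), call a maximal stretch of non-idle states a *run*, and split it into *episodes* with constant $C$. Suppose the signal is below $C$ when an episode starts. After $t$ rounds it is either below $C$ or within distance $t$ of the lower end of the gate. In the second case it has not climbed above height $\ell-1+t<j\ell\le n\ell$. So it has not reached the root, and it lies below the next barrier. By induction, no signal crosses the tree during a run.

It remains to show that runs are long. Generate the episodes from independent geometric waiting times $\xi_1,\xi_2,\dots$ with mean $\ell/3$, and put $j_i=1+\lceil\xi_i/\ell\rceil$. If $j_i<n$, episode $i$ lasts $\xi_i$ rounds and uses up between $1$ and $4^{j_i}$ fresh leaves. Otherwise it lasts at most $\xi_i$ rounds and ends the run. For $j\ge2$ we have $\mathbb P(j_i\ge j)\le e^{-3(j-2)}\le20^{2-j}$, so $\mathbb E4^{j_i}\le20$. The Markov and Chebyshev inequalities give
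$$\mathbb P\Big(\sum_{i\le m/64}4^{j_i}\ge m\Big)\le\frac5{16},\qquad \mathbb P\Big(\sum_{i\le m/64}\xi_i<\frac{m\ell}{384}\Big)\le\frac{256}{m}\le\frac1{16}.$$
Hence, with probability at least $\frac12$, a run lasts at least $2D$ rounds, where $D=\lfloor m\ell/768\rfloor\ge m\ell/1000$.

A run has at most $m$ episodes, so the mean return time to the idle state is at most $1+\frac3\ell\cdot\frac{m\ell}3=m+1$. Between two returns, the expected number of rounds that begin $D$ consecutive non-idle rounds is at least $\frac3\ell\cdot\frac D2$. By the cycle formula for the stationary distribution, the first $D$ rounds are non-idle with probability at least $\frac{3D}{2\ell(m+1)}\ge10^{-3}$. $\square$

The next theorem covers randomized methods with unlimited messages and memory, even if all agents know the whole trajectory of the network in advance.

**Theorem 2.** *There are absolute constants $c,\chi_0,\epsilon_0>0$ with the following property. For all $\chi\ge\chi_0$, $q\in[0,1]$ and $\epsilon\in(0,\epsilon_0]$, there is a network satisfying Assumptions 1 and 2 on which every method needs at least*
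$$c\,\big(\sqrt\chi+\sqrt q\,\chi\big)\log\frac1\epsilon$$
*rounds to reach accuracy $\epsilon$. It has unit weights and degrees at most $9$, and it is driven by a stationary, finite, irreducible, aperiodic chain.*

*Proof.* **The network.** Every power of two $\ge2$ is the order of a graph with degrees at most $4$ and $\lambda_2\ge\frac12$, which we call an expander. For orders $2$ and $4$, use complete graphs. For larger orders, use the iterated Ramanujan $2$-lifts of $K_{4,4}$ from [9], which have $\lambda_2\ge4-2\sqrt3$. A single vertex also counts as an expander.

Let $J=\lfloor\frac12\log_2(1/\epsilon)\rfloor$. For each *stage* $g=0,\dots,J+1$, take an independent stationary copy of the chain of Lemma 4. Widen its tree towards the root, as in a fat-tree [8]:

- A vertex of height $h$ becomes a set of $2^{g+\lfloor h/\ell\rfloor}$ agents.
- Each non-leaf set carries a permanent expander. The union $A_g$ of the leaf sets carries a single permanent expander. We call these expanders *clouds*.
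- A tree edge becomes a matching of the whole lower set into the upper set. It is present exactly when the tree edge is.
- For $g\le J$, a permanent matching of size $2^g$ joins the root cloud to $A_{g+1}$.

Degrees are at most $9$, so we can take $L=18$. Stage $g$ has $2^gM$ agents, where $M=m\ell\sum_{j<n}2^{-j}+2^n\le2m\ell$. By Lemma 4(a), Assumption 2 holds if $3/\ell^2\le q$.

**The condition number.** Fix a state, with Laplacian $W$, and a vector $x$. The *energy* of a set of links is the sum of $(b_e^\top x)^2$ over it. Let $\mathcal D_g$ be the energy of the links touching stage $g$ or $g+1$, so that $\sum_g\mathcal D_g\le3x^\top Wx$. Write $\bar x_S$ for the mean over a cloud $S$, and put $a_g=\bar x_{A_g}$.

For each cloud, $\sum_{i\in S}(x_i-\bar x_S)^2$ is at most twice its energy. Suppose a matching of size $\nu$ joins clouds $S$ and $S'$. Summing over its links $\{i,j\}$ gives
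$$\nu(\bar x_S-\bar x_{S'})^2\le3\sum\big[(\bar x_S-x_i)^2+(x_i-x_j)^2+(x_j-\bar x_{S'})^2\big].$$
This is at most six times the energy of the matching and the two clouds.

Let $S$ be a cloud of stage $g$, or $S=A_{g+1}$. By Lemma 4(b), a path of distinct clouds joins $S$ to $A_g$. A simple path in the tree has at most two edges at each height, so $\sum1/\nu\le5\ell2^{-g}$ along it. The Cauchy–Schwarz inequality gives
$$(\bar x_S-a_g)^2\lesssim\ell\,2^{-g}\mathcal D_g. \tag{5}$$
Also, $2^{g/2}|a_g-a_{J+1}|\le\sum_{h=g}^J2^{-(h-g)/2}\cdot2^{h/2}|a_h-a_{h+1}|$. Young's convolution inequality and (5) then give
$$\sum_g2^g(a_g-a_{J+1})^2\le12\sum_{g\le J}2^g(a_g-a_{g+1})^2\lesssim\ell\,x^\top Wx .$$
Therefore
$$\sum_i(x_i-a_{J+1})^2\lesssim x^\top Wx+\sum_g2^gM\big[\ell2^{-g}\mathcal D_g+(a_g-a_{J+1})^2\big]\lesssim m\ell^2\,x^\top Wx .$$
So $L/\lambda_2(W)\le C_1m\ell^2$ in every state, for an absolute constant $C_1$. This argument used only property (b), so it also applies to intact trees of any depth $n\ge1$.

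**The delay.** Let $T_g$ be the number of rounds a signal from stage $0$ needs to reach $A_g$. It is determined by the chains of the stages before $g$. The chain of stage $g$ is stationary and independent of these. By Lemma 4(c), for each $g\in\{1,\dots,J\}$ we have $T_{g+1}-T_g\ge m\ell/1000$ with probability at least $10^{-3}$.

The number of such $g$ is at most $J$ and has mean at least $J/1000$. So it is at least $J/2000$ with probability at least $1/2000$. Thus, for an absolute constant $c_1>0$,
$$\mathbb P(T_{J+1}\ge c_1Jm\ell)\ge1/2000 .$$

**The error.** Let $x^0$ be plus or minus the indicator of stage $0$, and let $N<c_1Jm\ell$. The two averages are $\pm M/d$, where $d<2^{J+2}M$. On the event $T_{J+1}>N$, the agents of the last stage give the same output for both signs. They make up more than half of all agents. So for one of the signs,
$$\mathbb E\|x^N-x^*\|^2\ge\frac1{2000}\cdot\frac d2\cdot\frac{M^2}{d^2}\ge\frac{2^{-J}M}{16000}\ge\frac{\sqrt\epsilon}{16000}\|x^0-x^*\|^2 .$$
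This exceeds $\epsilon\|x^0-x^*\|^2$ if $\epsilon_0$ is small.

**The parameters.** Suppose $q\chi\ge25\cdot4^6C_1$. Take $\ell=\lceil4/\sqrt q\rceil\le5/\sqrt q$ and the largest $n$ with $C_14^n\ell^2\le\chi$. Then $n\ge6$ and $m\ell\gtrsim\sqrt q\,\chi\gtrsim\sqrt\chi$, as required.

Otherwise $\sqrt q\,\chi\lesssim\sqrt\chi$. In this case keep all trees intact forever, with $n=1$ and $\ell=\lfloor\sqrt{\chi/(4C_1)}\rfloor$. Then $T_{J+1}\ge J\ell$ always, and the same error estimate applies. $\square$

The number of agents here grows with $1/\epsilon$. This is unavoidable, since unlimited messages give exact consensus in $d-1$ rounds. The construction also uses simultaneous failures, so we do not claim the same lower bound for the narrower class of the next section.

## 4 Momentum under single-link changes

### 4.1 Problem formulation

Algorithm 1 keeps one number per link. We now show that this is unnecessary when links change one at a time. Consider the Nesterov recursion with $x_g^0=x_f^0=x^0$ and
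$$x_f^{k+1}=\big(I-\tfrac1LW_k\big)x_g^k,\qquad x_g^{k+1}=x_f^{k+1}+(1-\beta)(x_f^{k+1}-x_f^k). \tag{6}$$
This is the iteration of [14] with one sample per step in place of the random batch. In their notation, our $1-\beta$ equals $(1-\theta)(\eta-1)$. The choice $\beta=1$ is plain gossip.

**Assumption 3.** *All graphs are connected and have unit weights. At most one link changes per round. For some $r\in[0,\frac12]$, every pair $e\notin E_k$ satisfies $\mathbb P_k(e\in E_{k+1})\ge r$.*

### 4.2 Setup

We formalize the test network of [14] as follows. It starts from a base graph, either a cycle or a star. In each round a uniform pair of agents is drawn, and a fair coin decides whether to insert or delete it. Base links are never deleted. Assumptions 2 and 3 hold with
$$q=r=\frac1{d(d-1)}.$$
The base graph and the complete graph differ in $\Omega(d^2)$ links, so $\tau=\Omega(d^2)$. The mean Laplacian is the average of their Laplacians, so $\delta$ and $\bar\mu$ are both $d/2+\mathcal O(1)$. The bound of [14] is therefore at least of order $d^2$.

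### 4.3 Results

The effect of one link is controlled by the following estimate, which needs only connectivity.

**Lemma 5.** *For a connected graph with unit weights, any pair $e$ and any $s\in(0,1]$, we have $b_e^\top(W+sI)^{-1}b_e\le4/\sqrt s$.*

*Proof.* By Lemma 1, the left side equals $\min_u\{\|b_e-Bu\|^2/s+\|u\|^2\}$. Put $n=\lceil1/\sqrt s\rceil$ and take a simple path between the ends of $e$. If it has at most $2n$ links, the unit flow along it costs at most $2n\le4/\sqrt s$.

Otherwise, send $1-j/n$ along the $j$-th link from each end, for $j<n$. The residual is $\pm1/n$ at $2n$ agents. So the cost is at most $2/(ns)+2(n-1)\le4/\sqrt s$. $\square$

The usual potential for (6) contains $x^\top W_kx$. It decreases under deletions, which is used in [11], but it can jump when a link is inserted. We use a potential built on the resolvent, for which insertions help.

**Theorem 3.** *Consider Assumptions 2 and 3. Let $\lambda_2(W_k)\ge\mu\ge0$ for all $k$, let $L\ge1$, and let $\beta\in(0,1]$ satisfy $\beta\ge12\sqrt q$. Let $\Omega_N$ be the event that $\lambda_{\max}(W_k)\le L$ for all $k<N$. Then (6) satisfies*
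$$\mathbb E\big[\|x_f^N-x^*\|^2\,\mathbf 1_{\Omega_N}\big]\le2(1-\kappa)^N\|x^0-x^*\|^2,\qquad \kappa=\min\Big\{\frac\beta{72},\ \frac{\mu+rd}{12\beta L}\Big\}.$$
*In particular, under Assumption 1 and for $q\le1/144$, the choice $\beta=\max\{\chi^{-1/2},12\sqrt q\}$ gives the complexity of Corollary 1.*

*Proof.* Put $x=x_f-x^*$, $v=x_g-x_f$ and $p=v+\beta x/2$. The entries of each vector sum to zero. With $s=\beta^2/4$ and $A=W/L+sI$, define
$$\Psi_W=\|x\|^2+p^\top A^{-1}p,\qquad D_W=\tfrac1Lx^\top WA^{-1}x+v^\top A^{-1}v .$$
Let $\Psi_k$ be the value of $\Psi_{W_k}$ at iterate $k$. Then $\Psi_0\le2\|x^0-x^*\|^2$.

**The gradient step.** Work on $\Omega_{k+1}$ and put $W=W_k$. Along an eigenvector of $W/L$ with eigenvalue $a\in[0,1]$, write $y=x+v$ and $z=v+\beta x$. The new values are
$$x_+=(1-a)y,\qquad v_+=(1-\beta)(v-ay),\qquad z_+=z-ay .$$
Every real $\xi$ satisfies $ax_+^2+(\xi-ay)^2\le ay^2-2a\xi y+\xi^2$. Taking $\xi=v$ gives
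$$ax_+^2+(1+\beta)v_+^2\le ax^2+v^2 .$$
Taking $\xi=z=y-(1-\beta)x$, and using $2xy\le x^2+y^2$ and $x_+^2\le y^2$, gives
$$(1+\beta)ax_+^2+z_+^2\le ax^2+z^2 .$$
Average these two inequalities and use $(v^2+z^2)/2=p^2+sx^2$. Then divide by $a+s$ and sum over the eigenvectors. With all unindexed quantities evaluated from now on at iterate $k+1$, we obtain
$$U:=\Psi_W+\tfrac\beta2D_W\le\Psi_k. \tag{7}$$

Put $u=A^{-1}p$. Along each eigenvector, $p^2\le2v^2+2sx^2$ and $sx^2\le2v^2+2p^2$. These give
$$\tfrac1Lu^\top Wu\le2D_W,\qquad \|x\|^2\le2D_W+2p^\top A^{-1}p. \tag{8}$$
Since $p^\top A^{-1}p=\frac1Lu^\top Wu+s\|u\|^2$, it follows that
$$U\le9D_W+\tfrac34\beta^2\|u\|^2. \tag{9}$$

**The change of the graph.** Iterate $k+1$ is determined by $Z_0,\dots,Z_k$. Suppose the pair $e$ changes next. Let $W'$ be the Laplacian of whichever of the two graphs lacks $e$, and put $R=1+b_e^\top(W'+sLI)^{-1}b_e$. By Lemma 5 and $L\ge1$, we have $R\le9/\beta$.

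By the Sherman–Morrison formula, deleting $e$ increases the potential by $R(b_e^\top u)^2/L$, and inserting $e$ decreases it by $(b_e^\top u)^2/(RL)$. The sum of $(b_e^\top u)^2$ is $u^\top Wu$ over present pairs and $d\|u\|^2-u^\top Wu$ over absent pairs. Using (8), we get
$$\begin{aligned}
\mathbb E_k\Psi_{k+1}&\le\Psi_W+\Big(\frac{18q}\beta+\frac{2r\beta}9\Big)D_W-\frac{\beta rd}{9L}\|u\|^2\\
&\le U-\frac\beta4D_W-\frac{\beta rd}{9L}\|u\|^2\\
&\le U-\frac\beta8D_W-\frac{\beta(\mu+rd)}{16L}\|u\|^2 .
\end{aligned}$$
The second line uses $\beta^2\ge144q$ and $r\le\frac12$. The third uses $\mu\|u\|^2/L\le2D_W$.

By (9) and (7), $\mathbb E_k\Psi_{k+1}\le(1-\kappa)U\le(1-\kappa)\Psi_k$ on $\Omega_{k+1}$. This event is determined by $Z_0,\dots,Z_k$ and is contained in $\Omega_k$, so the claim follows by induction. $\square$

**Corollary 2** (The networks of Section 4.2). *Fix a sufficiently small $\epsilon>0$, and let $d$ be even and large.*

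*(i) On the cycle, with $L=12$ and $\beta=d^{-1/2}$, recursion (6) reduces the squared error by the factor $\epsilon$ in $\mathcal O(\sqrt d\log(1/\epsilon))$ rounds, with probability at least $0.9$. Every method needs $\Omega(\sqrt d)$ rounds for this, and gossip with the same stepsize needs $\Omega(d^{2/3})$.*

*(ii) On the star, with $L=d$ and $\beta=d^{-1/2}$, recursion (6) reaches accuracy $\epsilon$ in $\mathcal O(\sqrt d\log(1/\epsilon))$ rounds. Gossip with the same stepsize needs $\Omega(d)$.*

*Proof.* **Upper bounds.** On the star, $\mu=1$ and $\Omega_N$ always holds, so $\kappa\gtrsim d^{-1/2}$.

On the cycle, $rd\ge1/d$, so again $\kappa\gtrsim d^{-1/2}$. In each round, an insertion touches a given agent with probability at most $1/d$. For $N\le d^{3/4}$, the probability that some agent is touched five times is at most $d\binom N5d^{-5}\le d^{-1/4}$. Otherwise all degrees are at most $6$ and $\Omega_N$ holds. Theorem 3 and Markov's inequality give the claim.

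**All methods on the cycle.** Let $x^0$ be plus or minus the indicator of a half-cycle $H$. After $N$ rounds, the sign can affect only agents within cycle distance $N$ of $H$ or of an end of an inserted link. At most $4N^2+4N$ agents outside $H$ are of this kind. For $N\le\sqrt d/10$, at least $d/4$ agents therefore cannot tell the averages $\pm\frac12$ apart. On every trajectory, one of the signs has squared error at least $d/16=\frac14\|x^0-x^*\|^2$.

**Gossip.** If $\lambda_{\max}(W)\le L$, then for all vectors $x$ and $g$,
$$\|(I-\tfrac1LW)x-g\|^2\le\|x-g\|^2-\tfrac1Lx^\top Wx+\tfrac2Lg^\top Wx\le\|x-g\|^2+\tfrac1Lg^\top Wg. \tag{10}$$
On the cycle, let $x^0$ equal $1$ on $H$ and $-1$ elsewhere. Mark the four agents next to a sign change and the ends of all links inserted in the first $N$ rounds. Let $\rho_i$ be the cycle distance from $i$ to the nearest mark, and put
$$g_i=x_i^0\min\{1,\rho_i/\lceil\sqrt N\rceil\}.$$
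Then $\|x^0-g\|^2\lesssim N^{3/2}$, and $g^\top W_kg\lesssim\sqrt N$ for $k<N$. On $\Omega_N$, iterating (10) gives $\|x^N-x^0\|^2\lesssim N^{3/2}$. Since $\|x^0-x^*\|^2=d$, gossip needs $N\gtrsim d^{2/3}$.

On the star, take any $x^0\in\{\pm1\}^d$ with zero sum. Obtain $g$ from $x^0$ by zeroing the center and the ends of the inserted links. Then $\|x^0-g\|^2\le2N+1$ and $g^\top W_kg\le d$. Now (10) gives $\|x^N-x^0\|^2\lesssim N$, so $N\gtrsim d$. $\square$
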